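\documentclass[10pt,a4paper]{article}

\usepackage{amssymb,amsmath}
\usepackage{a4wide}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\fA}{\mathbb{A}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\vS}{\mathsf{S}}
\newcommand{\vD}{\mathsf{D}}
\newcommand{\vE}{\mathsf{E}}
\newcommand{\vs}{\mathsf{s}}
\newcommand{\vd}{\mathsf{d}}
\newcommand{\ve}{\mathsf{e}}
\newcommand{\done}{\hfill$\square$\medskip}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{The Secrecy Capacity of the Gaussian Mesh Network with Untrusted Relays of Unbounded Power}
\author{Claude}
\date{Autonomous unpublished manuscript}
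\maketitle

\begin{abstract}
We study the secrecy capacity of the Gaussian mesh network in the limit of large relay power. The network has one source of fixed power, one destination, and any number of full-duplex relays, all audible at the destination. The relays follow the protocol and share no keys in advance, but a coalition of them pools its observations and must be kept ignorant of the message. When the coalition is known, we determine the limit for arbitrary channel gains. It is a minimum over cuts of the information that crosses the cut forwards, plus the information that crosses it backwards, minus the information that reaches the coalition. When the coalition is only known to belong to a given family, we determine the limit under either a rank condition or an explicit condition that the links into the destination be strong. It follows that, for almost every placement of the nodes, secrecy from every strict minority of the relays is asymptotically free: a single code approaches the capacity of the full receive antenna array. For the same placements, secrecy from a strict majority has a positive cost that no relay power removes.
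\end{abstract}

\section{Introduction}
In a mesh network, clients with small batteries communicate through routers that draw on the power line. The capacity of a relay network is unknown even with one relay \cite{ceg79}, but this imbalance of power makes the problem tractable. Ong and Motani \cite{om06} considered the Gaussian single source multiple relay single destination (SSMRSD) mesh network. They showed that, as the relay powers grow, its capacity tends to the capacity $C_0$ of a receive antenna array made up of the relays and the destination.

The routers of such a network often stand on the roofs of strangers, and a client may want their help without wanting them to read its data. The compress-forward strategy of \cite{om06} offers no such protection. Every relay hears the source, and every relay decodes the transmissions of the others. Moreover, high power has two opposite effects. It lets a relay jam its neighbours, but it also lets them overhear what the relay reports to the destination. We ask how much of $C_0$ survives when the message has to be hidden from the relays that form the array.

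Untrusted relays were introduced by Oohama \cite{oohama01}. He and Yener \cite{hy10} showed that one untrusted relay can raise the secrecy rate by compress-forward, and they found the secrecy capacity of some three-node channels with orthogonal components. Lattice schemes are known for two-hop and line networks \cite{hy08,zfpp16}. For larger Gaussian networks there are achievable rates \cite{pdt09} and results on secure degrees of freedom \cite{lk16}. Degrees of freedom cannot answer our question, because the capacity of a mesh network stays bounded as the relay power grows.

The closest exact results are those of Csisz\'ar and Narayan \cite{cn04,cn08}. They found the capacity for a key that is hidden from some of the cooperating terminals, in models with these features:
\begin{itemize}
\item A free public channel is available.
\item The compromised terminals are known.
\item The terminals observe a fixed source, or the outputs of a channel with a single transmitter.
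\end{itemize}
With several transmitters the inputs can become correlated through interaction, and the general results are bounds \cite{cn13,tw13,gk23}. In a mesh network every relay transmits, and the client may not know which relays are compromised.

We prove three results for the model of \cite{om06}. All concern the limit of large relay power, with relays that follow the protocol.
\begin{enumerate}
\item For a known coalition, we give the secrecy capacity as an explicit minimum over cuts (Theorem~\ref{thm:known}). The only assumption on the gains is that the destination hears every relay. Links that cross a cut towards the source count as well as links that cross it towards the destination.
\item For an unknown coalition from a given family, we give the secrecy capacity when a rank condition holds or the links into the destination exceed an explicit threshold (Theorem~\ref{thm:unknown}). In both cases, not knowing the coalition costs nothing.
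\item Suppose that any $m$ of the $K$ relays may collude. For almost every placement of the nodes, the secrecy capacity is $C_0$ if $m<K/2$ and is smaller than $C_0$ if $m>K/2$ (Theorem~\ref{thm:majority}).
\end{enumerate}
To our knowledge, no exact formula was previously available for Gaussian networks with arbitrary gains and arbitrarily many trusted and untrusted relays. The last result resembles the honest majority threshold of secure computation \cite{bgw88}, although no private channels are assumed here.

The converse starts from the dependence balance argument of Hekstra and Willems \cite{hw89}, in the form used for key agreement \cite{maurer93,ac93,cn13,gk23}. The new step is to show that, when the relay power is unconstrained, no joint input distribution does better than independent Gaussian inputs. To reach the bound against a known coalition, we combine cooperative jamming \cite{gn08,ty08} with the omniscience method of \cite{cn04,cn08}. That method has the coalition publish its observations, which is not possible when the coalition is unknown. For that case we construct a different strategy, in which the interference among the relays splits the output of the antenna array into additive secret shares.

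Section~\ref{sec:model} describes the model. Section~\ref{sec:gauss} proves the optimality of independent Gaussian inputs, and Section~\ref{sec:upper} turns it into an upper bound. Section~\ref{sec:rates} presents the two coding strategies. Section~\ref{sec:capacity} collects the capacity theorems and gives examples, and Section~\ref{sec:conclusion} lists what remains open.

\section{Channel Model}\label{sec:model}
Node $1$ is the source and only transmits. Node $T$ is the destination and only receives. The $K=T-2$ nodes in $\cR=\{2,\dotsc,T-1\}$ are full-duplex relays. In each channel use, node $j$ receives
\begin{equation}
Y_j=\sum_{i=1}^{T-1}g_{ij}X_i+Z_j,\qquad j=2,\dotsc,T,
\end{equation}
where $g_{jj}=0$ and the $Z_j$ are standard Gaussian, independent across nodes and time. The gains are arbitrary real numbers known to all nodes. We assume throughout that
\begin{equation}\label{eq:audible}
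g_{jT}\neq0\qquad\text{for all }j\in\cR .
\end{equation}
The path loss model of \cite{om06} is the case $g_{ij}=(\kappa d_{ij}^{-\eta}/N_j)^{1/2}$, where $d_{ij}$ is the distance between the nodes and $N_j$ is the noise variance before normalization.

A code of length $n$ and rate $R$ has a message $W$, uniform on $\lceil e^{nR}\rceil$ values. Each node $i<T$ has private randomness $\omega_i$. The message, the $\omega_i$ and the noise are mutually independent. The source sends a function of $(W,\omega_1)$. At time $t$, relay $j$ sends a function of $(\omega_j,Y_j^{t-1})$. The power constraints are $\sum_tE[X_{1,t}^2]\le nP_1$, with $P_1>0$ fixed, and $\sum_tE[X_{j,t}^2]\le nP$ for $j\in\cR$.

A \emph{coalition} is a set $\cA\subseteq\cR$. Let $\fA$ be a nonempty family of coalitions. The rate $R$ is \emph{achievable against $\fA$} if there are codes for which the destination recovers $W$ from $Y_T^n$ with vanishing error probability and
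\begin{equation}
\tfrac1n I(W;\omega_\cA,Y_\cA^n)\to0\qquad\text{for all }\cA\in\fA .
\end{equation}
The supremum of these rates is $C_\fA(P)$. Our object of study is the increasing limit
\begin{equation}
C_\fA=\lim_{P\to\infty}C_\fA(P).
\end{equation}
By monotonicity, unequal relay powers that all tend to infinity give the same limit. The coalition is \emph{known} if $\fA=\{\cA\}$.

Logarithms are natural. For a set $\cI$ of transmitters and a set $\cJ$ of receivers, $G[\cI\to\cJ]$ is the matrix with $g_{ij}$ in row $j\in\cJ$ and column $i\in\cI$. Empty matrices have rank zero, and empty determinants equal one. With $a=(g_{12},\dotsc,g_{1T})$, the array capacity is
\begin{equation}
C_0=\tfrac12\log\left(1+P_1\|a\|^2\right).
\end{equation}
Whenever a coalition $\cA$ is under discussion, we write
\[
\cB=\cR\setminus\cA,\qquad \cH=\{1\}\cup\cB,\qquad G_0=G[\cB\to\cA].
\]
A \emph{cut} is a set $\cS\subseteq\cB$, and $\cS^c=\cB\setminus\cS$. The relays in $\cS$ are on the side of the source, and those in $\cS^c$ are on the side of the destination.

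\section{A Two-Way Cut Bound is Approached by Independent Gaussian Inputs}\label{sec:gauss}
Fix a coalition $\cA$ and a cut $\cS$, and set $X_\cA=0$. For any joint distribution of $X_\cH$ with finite second moments, define the \emph{two-way cut rate}
\begin{equation}\label{eq:Phi}
\Phi_\cS(X_\cH)=I(X_1,X_\cS;Y_{\cS^c},Y_\cA,Y_T|X_{\cS^c})+I(X_{\cS^c};Y_\cS,Y_\cA|X_1,X_\cS)-I(X_\cH;Y_\cA).
\end{equation}
Suppose the inputs are independent and Gaussian, with variance $p$ at the source and $Q>0$ at each relay in $\cB$. Then \eqref{eq:Phi} equals
\begin{equation}\label{eq:phi}
\varphi_\cS(p,Q)=\psi(\{1\}\cup\cS\to\cS^c\cup\cA\cup\{T\})+\psi(\cS^c\to\cS\cup\cA)-\psi(\cH\to\cA),
\end{equation}
where
\begin{equation}
\psi(\cI\to\cJ)=\tfrac12\log\det\left(\Id+G[\cI\to\cJ]\,D_\cI\,G[\cI\to\cJ]^{\top}\right)
\end{equation}
and $D_\cI$ is the diagonal matrix of the input variances.

The last term of \eqref{eq:Phi} has a negative sign, so correlated inputs that cancel at the coalition might seem to be useful. The next theorem says that they gain nothing once the relay power is unconstrained.

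\begin{thm}\label{thm:gauss}
The function $\varphi_\cS(p,Q)$ is nondecreasing in $Q$, and it is nondecreasing and concave in $p$. Let $\varphi_\cS(p)=\lim_{Q\to\infty}\varphi_\cS(p,Q)$, which may be $+\infty$. Every distribution of $X_\cH$ with finite second moments satisfies
\begin{equation}
\Phi_\cS(X_\cH)\le\varphi_\cS\left(E[X_1^2]\right).
\end{equation}
\end{thm}

We need two lemmas. For a random vector $U$ with finite second moment, let $J(U)=I(U;U+Z)$, where $Z$ is an independent standard Gaussian vector.

\begin{lem}\label{lem:cont}
For jointly distributed $U,V$ in $\mathbb{R}^k$ and $0<\epsilon<1$,
\[
|J(U)-J(V)|\le\frac k2\log\frac1{1-\epsilon}+\frac{E\|U-V\|^2}{2\epsilon}.
\]
\end{lem}

\emph{Proof:} Write $Z=\sqrt{1-\epsilon}\,Z'+\sqrt\epsilon\,Z''$ with $Z',Z''$ independent and standard. Then $U+Z$ is the sum of the outputs of two parallel channels with inputs $V$ and $U-V$. Hence
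\[
J(U)\le I(V;V+\sqrt{1-\epsilon}\,Z')+I(U-V;U-V+\sqrt\epsilon\,Z'').
\]
The first term is at most $J(V)+\frac k2\log\frac1{1-\epsilon}$, because $h(V+\sqrt{1-\epsilon}\,Z')\le h(V+Z)$. The second is at most $E\|U-V\|^2/(2\epsilon)$. Exchanging $U$ and $V$ completes the proof. \done

\begin{lem}\label{lem:mono}
Let $j\in\cB$, and let $\xi$ be Gaussian and independent of the inputs and the noise. Replacing $X_j$ by $X_j+\xi$ does not decrease $\Phi_\cS$.
\end{lem}

\emph{Proof:} Each term of \eqref{eq:Phi} is a conditional or unconditional output entropy minus a fixed noise entropy. Mark the new variables with a tilde, and suppose first that $j\in\cS$. The second term does not decrease, since
\[
h(\tilde Y_\cS,\tilde Y_\cA|X_1,\tilde X_\cS)\ge h(\tilde Y_\cS,\tilde Y_\cA|X_1,\tilde X_\cS,\xi)=h(Y_\cS,Y_\cA|X_1,X_\cS).
\]
Put $O=(Y_{\cS^c},Y_\cA,Y_T)$. For the other two terms,
\begin{align*}
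h(\tilde O|X_{\cS^c})&=h(O|X_{\cS^c})+I(\xi;\tilde O,X_{\cS^c}),\\
h(\tilde Y_\cA)&=h(Y_\cA)+I(\xi;\tilde Y_\cA).
\end{align*}
The first increment is at least the second, because $\tilde O$ contains $\tilde Y_\cA$. If $j\in\cS^c$, the same argument applies with the first two terms of \eqref{eq:Phi} exchanged. \done

\emph{Proof of Theorem~\ref{thm:gauss}:} Monotonicity in $Q$ follows from Lemma~\ref{lem:mono}.

We first treat inputs for which $X_\cB\sim\mathcal N(0,Q\,\Id)$ is independent of $X_1$. By the chain rule,
\begin{equation}\label{eq:split}
\Phi_\cS=I(X_1;O,X_{\cS^c})-I(X_1;Y_\cA)+c_Q=I(X_1;X_{\cS^c},Y_{\cS^c},Y_T|Y_\cA)+c_Q .
\end{equation}
Here $c_Q$ collects the terms conditioned on $X_1$, and it does not depend on the distribution of $X_1$. Neither does $h(X_{\cS^c},Y_{\cS^c},Y_T|Y_\cA,X_1)$. For a given joint covariance, $h(X_{\cS^c},Y_{\cS^c},Y_T|Y_\cA)$ is largest when the variables are jointly Gaussian. So a Gaussian $X_1$ maximizes \eqref{eq:split} for a given variance $p$. The maximum has the form
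\[
\varphi_\cS(p,Q)=\tfrac12\log\frac{1+s_1p}{1+s_0p}+c_Q ,
\]
where $s_1\ge s_0\ge0$ because $O$ contains $Y_\cA$. This function is nondecreasing and concave in $p$.

Now let $X_\cH$ be arbitrary. Let $\xi_\cB$ be an independent standard Gaussian vector, and define
\[
\tilde X_\cH=(X_1,X_\cB+\sqrt Q\,\xi_\cB),\qquad X^\circ_\cH=(X_1,\sqrt Q\,\xi_\cB).
\]
Let $G_1,G_2,G_3$ be the three gain matrices in \eqref{eq:phi}, in that order. Apply Lemma~\ref{lem:mono} to each relay in $\cB$. Then, in the first two terms of \eqref{eq:Phi}, subtract the known inputs from the outputs and drop the conditioning. This gives
\begin{equation}\label{eq:threeJ}
\Phi_\cS(X_\cH)\le\Phi_\cS(\tilde X_\cH)\le J(G_1\tilde X_{\{1\}\cup\cS})+J(G_2\tilde X_{\cS^c})-J(G_3\tilde X_\cH).
\end{equation}
With $X^\circ$ in place of $\tilde X$, the right side is exactly $\Phi_\cS(X^\circ_\cH)$, since those inputs are independent.

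We show that this replacement changes each term by $o(1)$ as $Q\to\infty$. Each term has the form $J(vX_1+MX_\cB+\sqrt Q\,M\xi_\cB)$ for a fixed vector $v$ and a fixed matrix $M$. With $\Sigma=\Id+QMM^\top$, it equals
\[
\tfrac12\log\det\Sigma+J\left(\Sigma^{-1/2}vX_1+\Sigma^{-1/2}MX_\cB\right).
\]
The replacement deletes the vector $\Sigma^{-1/2}MX_\cB$. Its second moment is at most $E\|X_\cB\|^2/Q$, because $\|\Sigma^{-1/2}M\|^2\le1/Q$. Lemma~\ref{lem:cont} with $\epsilon=Q^{-1/2}$ shows that the change is $o(1)$. Therefore
\[
\Phi_\cS(X_\cH)\le\Phi_\cS(X^\circ_\cH)+o(1)\le\varphi_\cS(E[X_1^2],Q)+o(1),
\]
and we let $Q\to\infty$. \done

The limits are easy to evaluate. Each determinant in \eqref{eq:phi} is a polynomial in $Q$, and its degree is the rank of the relay columns of its gain matrix. Thus $\varphi_\cS(P_1,Q)=\frac12d(\cA,\cS)\log Q+O(1)$, where
\begin{equation}\label{eq:d}
d(\cA,\cS)=\rank G[\cS\to\cS^c\cup\cA\cup\{T\}]+\rank G[\cS^c\to\cS\cup\cA]-\rank G_0\ \ge0 .
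\end{equation}
If $d(\cA,\cS)>0$, the limit is infinite. Otherwise it is obtained by replacing the three determinants by their leading coefficients.

The cut $\cS=\emptyset$ always has a finite limit. Let $a_\cA=(g_{1j})_{j\in\cA}$, and let $a_\cA^\perp$ be its component orthogonal to the column space of $G_0$. Then
\begin{equation}\label{eq:sourcecut}
\varphi_\emptyset(P_1,Q)=C_0-\tfrac12\log\left(1+P_1a_\cA^\top(\Id+QG_0G_0^\top)^{-1}a_\cA\right)\ \longrightarrow\ C_0-\Lambda_\cA ,
\end{equation}
where
\begin{equation}
\Lambda_\cA=\tfrac12\log\left(1+P_1\|a_\cA^\perp\|^2\right).
\end{equation}
This is the rate at which the coalition hears the source after nulling all the other relays.

\section{An Upper Bound on the Secrecy Capacity}\label{sec:upper}
\subsection{In a General Network}
Let $\vS$, $\vD$ and $\vE$ be what is known to the source side, the destination side and the coalition. In one channel use they observe $\vs$, $\vd$ and $\ve$, respectively. The following dependence balance identity (compare \cite{hw89,cn13,gk23}) describes how the dependence between the two sides changes.

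\begin{lem}\label{lem:balance}
Suppose that $\vs,\vd,\ve$ are conditionally independent given $(\vS,\vD,\vE)$, and that $I(\vS;\vD|\vE)$ and $I(\vS,\vD;\vs,\vd,\ve|\vE)$ are finite. Then
\begin{equation}\label{eq:balance}
I(\vS,\vs;\vD,\vd|\vE,\ve)-I(\vS;\vD|\vE)=I(\vS;\vd,\ve|\vD,\vE)+I(\vD;\vs,\ve|\vS,\vE)-I(\vS,\vD;\ve|\vE).
\end{equation}
\end{lem}

\emph{Proof:} The chain rule and the conditional independence give
\begin{align*}
I(\vS,\vs;\vD,\vd|\vE,\ve)&=I(\vS;\vD|\vE,\ve)+I(\vS;\vd|\vD,\vE,\ve)+I(\vD;\vs|\vS,\vE,\ve),\\
I(\vS;\vD|\vE,\ve)&=I(\vS;\vD|\vE)+I(\vS;\ve|\vD,\vE)-I(\vS;\ve|\vE).
\end{align*}
Substitute the second line in the first, and add and subtract $I(\vD;\ve|\vS,\vE)$. \done

Take $\vS=(X_1,X_\cS)$, $\vD=X_{\cS^c}$ and a constant $\vE$. The lemma shows that independent inputs satisfy
\begin{equation}\label{eq:indep}
\Phi_\cS(X_\cH)=I(X_1,X_\cS,Y_\cS;X_{\cS^c},Y_{\cS^c},Y_T|Y_\cA).
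\end{equation}
In particular, $\varphi_\cS(p,Q)\ge0$.

\subsection{In the Mesh Network}
Consider codes that achieve a rate $R$ against $\fA$ at some finite relay power. Fix $\cA\in\fA$ and a cut $\cS$, and define
\[
\vS_t=(W,\omega_1,\omega_\cS,Y_\cS^t),\qquad\vD_t=(\omega_{\cS^c},Y_{\cS^c}^t,Y_T^t),\qquad\vE_t=(\omega_\cA,Y_\cA^t).
\]
Let $\Delta_t=I(\vS_t;\vD_t|\vE_t)$, so that $\Delta_0=0$. Fano's inequality and the secrecy requirement give
\begin{equation}\label{eq:fano}
nR-o(n)\le I(W;Y_T^n)-I(W;\vE_n)\le I(W;Y_T^n|\vE_n)\le\Delta_n .
\end{equation}

At time $t$, the inputs $(X_1,X_\cS)$, $X_{\cS^c}$ and $X_\cA$ are functions of $\vS_{t-1}$, $\vD_{t-1}$ and $\vE_{t-1}$, respectively. They have finite power, so by induction Lemma~\ref{lem:balance} applies at every step. In the first term on the right of \eqref{eq:balance}, replace the conditioning on $\vD_{t-1}$ in the output entropy by conditioning on $X_{\cS^c,t}$. In the second term, replace $\vS_{t-1}$ by $(X_{1,t},X_{\cS,t})$ in the same way. Neither term decreases. The third term equals $I(X_{\cH,t};Y_{\cA,t}|\vE_{t-1})$.

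Given $\vE_{t-1}$, the input $X_{\cA,t}$ only shifts the outputs by a constant. Hence $\Delta_t-\Delta_{t-1}$ is at most the mean of $\Phi_\cS$, evaluated at the conditional distribution of $X_{\cH,t}$ given $\vE_{t-1}$. By Theorem~\ref{thm:gauss},
\[
\frac{\Delta_n}{n}\le\frac1n\sum_{t=1}^nE\left[\varphi_\cS\left(E[X_{1,t}^2|\vE_{t-1}]\right)\right]\le\varphi_\cS(P_1).
\]
The last step is Jensen's inequality for $\varphi_\cS(\cdot,Q)$, followed by monotone convergence in $Q$. Together with \eqref{eq:fano}, this proves the following bound.

\begin{thm}\label{thm:upper}
For every relay power $P$, every $\cA\in\fA$ and every cut $\cS\subseteq\cR\setminus\cA$, we have $C_\fA(P)\le\varphi_\cS(P_1)$. In particular, $C_\fA\le C_0-\max_{\cA\in\fA}\Lambda_\cA$.
\end{thm}

\section{Achievable Rates}\label{sec:rates}
\subsection{With Public Reports from the Relays}
A powerful relay can deliver a report of any fixed rate in a vanishing fraction of the time. We regard every such report as known to the coalition.

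We use the direct part of the wiretap coding theorem \cite{ck78,hayashi06,lkps09} in the following form. Consider a memoryless channel with a finite input alphabet, a legitimate output $Y$, and finitely many eavesdropper outputs $Y'_k$. The output alphabets are arbitrary. Take an input distribution whose mean cost is strictly below a given limit. Then every rate below $I(X;Y)-\max_kI(X;Y'_k)$ is achieved by stochastic encoders that meet the limit on mean cost, with vanishing error probability and vanishing leakage rate to each eavesdropper. (The usual i.i.d.\ random codebook has each of these finitely many properties with probability tending to one.)

\begin{lem}\label{lem:public}
Let $X_1,\dotsc,X_{T-1}$ be independent with finite second moments. Assume that $X_1$ has finite support and $E[X_1^2]<P_1$. Use these inputs i.i.d.\ over $n$ channel uses. For each $j\in\cR$, let $F_j$ be a function of $(X_j^n,Y_j^n)$ with finite range. Then
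\begin{equation}\label{eq:public}
C_\fA\ge\frac1n\left[I(X_1^n;Y_T^n,F_\cR)-\max_{\cA\in\fA}I(X_1^n;X_\cA^n,Y_\cA^n,F_\cR)\right].
\end{equation}
\end{lem}

\emph{Proof:} Let the private randomness of each relay be its sequence of i.i.d.\ inputs. A block of $n$ uses is then one use of a memoryless channel with input $X_1^n$, legitimate output $(Y_T^n,F_\cR)$ and eavesdropper outputs $(X_\cA^n,Y_\cA^n,F_\cR)$. The source uses a wiretap code over $N$ such blocks.

Afterwards the relays take turns to send their $N$ reports to the destination, while all other nodes are silent. Relay $j$ uses a Gaussian channel code of power $P$ and rate $\frac14\log(1+g_{jT}^2P)$, whose maximal error probability vanishes as $N\to\infty$. What a coalition hears in this phase is a function of the reports and of fresh noise, so there is no further leakage. By \eqref{eq:audible}, the phase takes a fraction $O(1/\log P)$ of the time. The power constraints hold for large $P$. Let $N\to\infty$ and then $P\to\infty$. \done

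\subsection{Against a Known Coalition}\label{sec:known}
Let $\fA=\{\cA\}$. We show that $\min_\cS\varphi_\cS(P_1)$ is achievable. The relays in $\cB$ jam and report bin indices. The relays in $\cA$ only listen, and then report their quantized observations in full. This is the omniscience method of \cite{cn04,cn08}; see \cite{cmkz18} for source models with silent terminals, and \cite{chan11} for the connection between key agreement, submodularity and minimum cuts.

Fix $Q>0$ and $\epsilon>0$, and set $X_\cA=0$. For independent inputs, $\Phi_\cS$ is a sum of three terms $\pm J$, as in \eqref{eq:threeJ}. By Lemma~\ref{lem:cont}, we can therefore approximate the Gaussian inputs by independent inputs $X_\cH$ of finite support, with $E[X_1^2]<P_1$, such that $\Phi_\cS\ge\varphi_\cS(P_1,Q)-\epsilon$ for every cut.

Let $\hat Y_j$ be a finite quantization of $Y_j$. Put $U_1=X_1$, and $U_j=(X_j,\hat Y_j)$ for $j\in\cB$. The right side of \eqref{eq:indep} is a difference of two unconditional mutual informations, each at most $H(X_\cH)$. Mutual information is the limit of its values on refining dyadic quantizations. So fine enough quantizers satisfy
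\begin{align}
I(U_1,U_\cS;U_{\cS^c},\hat Y_T|\hat Y_\cA)&\ge\varphi_\cS(P_1,Q)-2\epsilon\quad\text{for all }\cS\subseteq\cB,\label{eq:q1}\\
I(U_\cH;Y_\cA|\hat Y_\cA)=I(X_\cH;Y_\cA)-I(X_\cH;\hat Y_\cA)&\le\epsilon.\label{eq:q2}
\end{align}

To choose the binning rates, define the supermodular functions
\[
\alpha(\cI)=H(U_\cI|U_{\cH\setminus\cI},\hat Y_\cA),\qquad\beta(\cI)=H(U_\cI|U_{\cH\setminus\cI},\hat Y_\cA,\hat Y_T),\qquad\cI\subseteq\cH,
\]
and let $\rho=\max_{\cS\subseteq\cB}\left[\beta(\{1\}\cup\cS)+\alpha(\cS^c)\right]$. Since $H(U_\cH|\hat Y_\cA)-\alpha(\cS^c)=H(U_1,U_\cS|\hat Y_\cA)$,
\begin{equation}\label{eq:rho}
H(U_\cH|\hat Y_\cA)-\rho=\min_{\cS\subseteq\cB}I(U_1,U_\cS;U_{\cS^c},\hat Y_T|\hat Y_\cA).
\end{equation}

We use Frank's separation theorem \cite{frank82}. If a supermodular function is at most a submodular function on all subsets of a finite set, and both vanish on $\emptyset$, then some additive function $r(\cI)=\sum_{j\in\cI}r_j$ lies between them. The function $\cI\mapsto\rho-\beta(\cH\setminus\cI)$ is submodular on the subsets of $\cB$. It is at least $\alpha$, by the definition of $\rho$. Lowering its value on $\emptyset$ to zero preserves both properties. We obtain numbers $r_j$, $j\in\cB$, with
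\[
\alpha(\cI)\le r(\cI)\le\rho-\beta(\cH\setminus\cI)\qquad\text{for all }\cI\subseteq\cB.
\]
Set $r_1=\rho-r(\cB)$. Then $r(\cI)\ge\beta(\cI)$ for every $\cI\subseteq\cH$. For $1\in\cI$ this is the upper inequality applied to $\cH\setminus\cI$. For $1\notin\cI$ it follows from $\alpha\ge\beta$.

For each $j\in\cH$, let $F_j$ be a random bin index of $U_j^n$ at rate $r_j+\epsilon$. The index $F_1$ is used only in the analysis. For $j\in\cA$, let $F_j=\hat Y_j^n$. The rates strictly satisfy the Slepian--Wolf conditions \cite{cover75} for two decoders:
\begin{itemize}
\item one that recovers $U_\cH^n$ from $(F_1,F_\cR,\hat Y_T^n)$;
\item one that recovers $U_\cB^n$ from $(X_1^n,F_\cR)$.
\end{itemize}
Fix bin assignments for which both error probabilities vanish as $n\to\infty$. By Fano's inequality,
\begin{align*}
H(X_1^n|F_\cR,Y_T^n)&\le n(r_1+\epsilon)+o(n),\\
H(X_1^n|F_\cR)&\ge H(U_\cH^n|F_\cR)-o(n)\ge n\left[H(U_\cH|\hat Y_\cA)-r(\cB)-K\epsilon\right]-o(n).
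\end{align*}
Also, $I(X_1^n;Y_\cA^n|F_\cR)\le I(U_\cH^n;Y_\cA^n|\hat Y_\cA^n)\le n\epsilon$ by \eqref{eq:q2}. Hence the right side of \eqref{eq:public} is at least
\[
H(U_\cH|\hat Y_\cA)-\rho-(K+2)\epsilon-o(1).
\]
We apply \eqref{eq:rho} and \eqref{eq:q1}, and let $n\to\infty$, $\epsilon\to0$ and $Q\to\infty$, in that order. As there are finitely many cuts, we have proved the following.

\begin{thm}\label{thm:achknown}
For every coalition $\cA$, we have $C_{\{\cA\}}\ge\min_{\cS\subseteq\cR\setminus\cA}\varphi_\cS(P_1)$.
\end{thm}

\subsection{Against an Unknown Coalition}\label{sec:unknown}
Now let $\fA$ be arbitrary, and let $\gamma$ be the operator norm of $G[\cR\to\cR]$. We show that $C_0-\max_{\cA\in\fA}\Lambda_\cA$ is achievable under either of two conditions:
\begin{gather}
d(\cA,\cS)>0\quad\text{for all }\cA\in\fA\text{ and all nonempty }\cS\subseteq\cR\setminus\cA;\label{eq:condR}\\
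|g_{1T}|\min_{j\in\cR}|g_{jT}|>\|a\|\left(2\gamma+\sqrt{e(1+\gamma^2)(1+P_1\|a\|^2)}\right).\label{eq:condL}
\end{gather}
We may assume that $a\ne0$.

\subsubsection*{The shares}
Let $X_1$ have finite support, with $E[X_1^2]<P_1$. Every relay jams with an independent $\mathcal N(0,Q)$ input. Choose a nonzero weight vector $w=(w_2,\dotsc,w_T)$, and put $b_i=\sum_{j=2}^Tg_{ij}w_j$ for $i\in\cR$. The relays and the destination compute the \emph{shares}
\begin{equation}
V_i=w_iY_i-b_iX_i\quad(i\in\cR),\qquad V_T=w_TY_T .
\end{equation}
Relay $i$ does not know the interference that it receives. It subtracts instead the weighted total of the interference that it causes. All jamming therefore cancels in the sum of the shares:
\begin{equation}\label{eq:Xi}
\Xi=\sum_{j=2}^TV_j=(w^\top a)X_1+\sum_{j=2}^Tw_jZ_j .
\end{equation}
For $w=a$, this is the output of maximal ratio combining over the whole array. We have $E[\Xi^2]\le\sigma^2$, where $\sigma^2=P_1(w^\top a)^2+\|w\|^2$.

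Choose a step $\delta>0$ and an odd prime $q$, and let $L=q\delta$. Each node reduces its share to the \emph{residue}
\[
u_j=\lfloor V_j/\delta\rfloor\bmod q\ \in\mathbb F_q .
\]
We call the residues \emph{$\theta$-spread} if the following holds for every $\cA\in\fA$ and every value of $(X_1,X_\cA,Y_\cA)$. Each affine subspace of $\mathbb F_q^\cB$ of codimension $c$ contains $u_\cB$ with conditional probability at most $(\theta\delta)^c$.

\begin{lem}\label{lem:spread}
(i) Assume \eqref{eq:condR}. There are vectors $w$ arbitrarily close to $a$ such that, for all $\delta$ and $q$, the residues are $(2/L)$-spread once $Q$ is large enough.

(ii) Assume \eqref{eq:condL}, and take $w=a$. There is $\tau>\sqrt e\,\sigma$ such that the residues are $\left(\frac1{\sqrt{2\pi}\,\tau}+\frac1L\right)$-spread for all $\delta$, $q$ and $Q\ge1$.
\end{lem}

\emph{Proof:} Fix $\cA\in\fA$ with $\cB\ne\emptyset$. Given $(X_1,X_\cA,Y_\cA)$, the vector $X_\cB$ is Gaussian with covariance $(Q^{-1}\Id+G_0^\top G_0)^{-1}$, and $Z_\cB$ is independent of it and standard. So $V_\cB$ is conditionally Gaussian with covariance
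\begin{equation}\label{eq:Sigma}
\Sigma_Q=M(Q^{-1}\Id+G_0^\top G_0)^{-1}M^\top+\diag(w_\cB)^2,\qquad M=\diag(w_\cB)\,G[\cB\to\cB]-\diag(b_\cB).
\end{equation}
Only its mean depends on the conditioning value.

(i) Fix a nonzero $k\in\mathbb Z^\cB$, and set $k_j=0$ for $j\in\cA\cup\{T\}$. For $v\in\mathbb R^\cB$,
\begin{equation}\label{eq:bilinear}
k^\top Mv=\sum_{j=2}^Tw_j\sum_{i\in\cB}g_{ij}(k_j-k_i)v_i .
\end{equation}
The vectors $w$ for which this vanishes for all $v\in\ker G_0$ form a linear subspace. We claim that the subspace is proper. If it is not, then
\begin{equation}\label{eq:commute}
\sum_{i\in\cB}g_{ij}k_iv_i=k_j\sum_{i\in\cB}g_{ij}v_i\qquad\text{for all }j\in\{2,\dotsc,T\}\text{ and }v\in\ker G_0 .
\end{equation}
The equations with $j\in\cA$ say that $\diag(k)$ maps $\ker G_0$ into itself. Hence $\ker G_0$ has a basis of eigenvectors of $\diag(k)$. If such a vector $v$ has eigenvalue $\mu$, then \eqref{eq:commute} gives $\sum_ig_{ij}v_i=0$ at every node $j$ with $k_j\ne\mu$.

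Let $\cS=\{i\in\cB:k_i\ne0\}$, which is nonempty. A basis vector with $\mu\ne0$ is supported on $\cS$ and lies in the kernel of $G[\cS\to\cS^c\cup\cA\cup\{T\}]$. A basis vector with $\mu=0$ is supported on $\cS^c$ and lies in the kernel of $G[\cS^c\to\cS\cup\cA]$. The ranks of these two matrices therefore add up to at most $|\cB|-\dim\ker G_0=\rank G_0$. This contradicts \eqref{eq:condR} and proves the claim.

There are countably many pairs $(\cA,k)$. So we can choose $w$ arbitrarily close to $a$, with no zero entry, outside all of these proper subspaces. Let $\Pi$ be the orthogonal projection onto $\ker G_0$. For every nonzero $k\in\mathbb Z^\cB$,
\[
k^\top\Sigma_Qk\ge Q\,\|\Pi M^\top k\|^2\to\infty\qquad\text{as }Q\to\infty .
\]
We now use the Fourier series of a Gaussian density folded modulo a lattice, as in \cite{llbs14}. Whatever the mean, the conditional density of $V_\cB\bmod L$ is at most
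\[
L^{-|\cB|}\sum_{k\in\mathbb Z^\cB}\exp\left(-2\pi^2k^\top\Sigma_Qk/L^2\right).
\]
Since $\Sigma_Q\succeq\diag(w_\cB)^2\succ0$, the sum tends to $1$ by dominated convergence. For large $Q$, each value of $u_\cB$ thus has conditional probability at most $2q^{-|\cB|}$. An affine subspace of codimension $c\ge1$ then has probability at most $2q^{-c}\le(2\delta/L)^c$.

(ii) With $w=a$, the matrix $M$ differs from $-g_{1T}\diag(g_{iT})_{i\in\cB}$ by a matrix of norm at most $2\gamma\|a\|$. Also $\|G_0\|\le\gamma$. For $Q\ge1$, \eqref{eq:Sigma} gives $\Sigma_Q\succeq\tau^2\Id$, where
\[
\tau=\frac{|g_{1T}|\min_{j\in\cR}|g_{jT}|-2\gamma\|a\|}{\sqrt{1+\gamma^2}}>\sqrt e\,\sigma
\]
by \eqref{eq:condL}. So $V_\cB$ is conditionally distributed as $V'+\tau\xi$, with $\xi$ standard Gaussian and independent of $V'$. Given $V'$, the residues $u_i$, $i\in\cB$, are independent. A unimodal density $f$ satisfies $\sum_{l\in\mathbb Z}f(x+lL)\le\max f+1/L$. Hence each residue takes each value with probability at most $\delta\left(\frac1{\sqrt{2\pi}\,\tau}+\frac1L\right)$. On an affine subspace of codimension $c$, some $c$ coordinates are functions of the others. Conditioning on those others gives the bound. \done

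\subsubsection*{The reports}
Choose $w$ as in Lemma~\ref{lem:spread}. Take a sequence of parameters with $\delta\to0$, $L\to\infty$, and $Q\to\infty$ fast enough for the lemma to apply. In both cases the residues are $\theta$-spread, with $\limsup\sqrt{2\pi e}\,\sigma\theta<1$.

The integer $s=\sum_{j=2}^T\lfloor V_j/\delta\rfloor$ satisfies $|s-\Xi/\delta|\le K+1$. The maximum entropy bound for integer variables \cite{ct06} gives
\[
H(s)\le\tfrac12\log\left(2\pi e\left[(\sigma/\delta+K+1)^2+\tfrac1{12}\right]\right)=\log\frac{\sqrt{2\pi e}\,\sigma}\delta+o(1).
\]
Far enough along the sequence, we can therefore choose $r$ with
\begin{equation}\label{eq:window}
H(s)<r<\log\frac1{\theta\delta}.
\end{equation}
Fix such parameters, and use the channel $n$ times. Let $\ell=\lceil nr/\log q\rceil$, and let $\Gamma$ be a uniformly random $\ell\times n$ matrix over $\mathbb F_q$. As in the scheme of K\"orner and Marton \cite{km79}, all relays use the same matrix and report
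\[
F_j=\Gamma u_j^n,\qquad j\in\cR .
\]

The destination adds $\Gamma u_T^n$ to the sum of the reports and obtains $\Gamma(s^n\bmod q)$. Two distinct sequences have the same image with probability $q^{-\ell}\le e^{-nr}$. Since $r>H(s)$, typical set decoding recovers $s^n\bmod q$ with vanishing error probability.

For secrecy we bound a collision probability, as in privacy amplification \cite{bbcm95}. Because the relays share one matrix, linear relations among their residues have to be controlled, and this is the purpose of the spread property. Fix $\cA\in\fA$ and condition on $(X_1^n,X_\cA^n,Y_\cA^n)$. Let $\mathbf u$ and $\mathbf u'$ be conditionally independent copies of the $n\times|\cB|$ matrix of residues. Its rows are conditionally independent.

The row space of $\mathbf u-\mathbf u'$ equals a given subspace of codimension $c$ with probability at most $(\theta\delta)^{cn}$. When it does, $\Gamma\mathbf u=\Gamma\mathbf u'$ has probability $q^{-\ell(|\cB|-c)}$. By \eqref{eq:window}, $q^\ell(\theta\delta)^n\le1$ for large $n$. Let $\nu$ be the number of subspaces of $\mathbb F_q^\cB$, which does not depend on $n$. Summing over the subspaces,
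\[
\Pr\{\Gamma\mathbf u=\Gamma\mathbf u'\}\le\nu\,q^{-\ell|\cB|}.
\]
Jensen's inequality now gives $H(F_\cB|X_1^n,X_\cA^n,Y_\cA^n,\Gamma)\ge\ell|\cB|\log q-\log\nu$. The vector $F_\cB$ has at most $q^{\ell|\cB|}$ values, and $F_\cA$ is a function of $(X_\cA^n,Y_\cA^n,\Gamma)$. Thus
\[
I(X_1^n;F_\cR|X_\cA^n,Y_\cA^n,\Gamma)\le\log\nu .
\]

Since $\fA$ is finite, we can fix matrices $\Gamma$ for which the decoding error probability vanishes and this information is $o(n)$ for every $\cA\in\fA$. Lemma~\ref{lem:public} and Fano's inequality give, as $n\to\infty$,
\begin{equation}\label{eq:almost}
C_\fA\ge I(X_1;s\bmod q)-\max_{\cA\in\fA}I(X_1;Y_\cA|X_\cA).
\end{equation}

\subsubsection*{The limit}
Let $\hat\Xi$ be $\delta$ times the representative of $s\bmod q$ in $(-q/2,q/2)$. Then $|\hat\Xi-\Xi|\le(K+1)\delta$ whenever $|\Xi|<L/2-(K+1)\delta$. By \eqref{eq:Xi}, the distribution of $(X_1,\Xi)$ does not depend on $Q$. So $(X_1,\hat\Xi)$ converges to it in distribution along our sequence of parameters. Mutual information is lower semicontinuous, and hence
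\[
\liminf I(X_1;s\bmod q)\ge I(X_1;\Xi).
\]
Next, $I(X_1;Y_\cA|X_\cA)$ is at most its value for $X_1\sim\mathcal N(0,P_1)$. That value is the term subtracted in \eqref{eq:sourcecut}, which tends to $\Lambda_\cA$. Thus \eqref{eq:almost} yields $C_\fA\ge I(X_1;\Xi)-\max_{\cA\in\fA}\Lambda_\cA$.

Finally, $I(X_1;\Xi)=J(w^\top aX_1/\|w\|)$. Let $w\to a$ in case (i), and let $X_1$ approach a $\mathcal N(0,P_1)$ variable in mean square. By Lemma~\ref{lem:cont}, this quantity tends to $C_0$. We have proved the following.

\begin{thm}\label{thm:achunknown}
If \eqref{eq:condR} or \eqref{eq:condL} holds, then $C_\fA\ge C_0-\max_{\cA\in\fA}\Lambda_\cA$.
\end{thm}

\section{The Secrecy Capacity of the Gaussian SSMRSD Mesh Network}\label{sec:capacity}
Theorems~\ref{thm:upper} and~\ref{thm:achknown} settle the case of a known coalition.

\begin{thm}\label{thm:known}
Consider a Gaussian SSMRSD mesh network in which the destination hears every relay. For every known coalition $\cA$, as the relay power grows, the secrecy capacity increases to
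\begin{equation}\label{eq:main}
C_{\{\cA\}}=\min_{\cS\subseteq\cR\setminus\cA}\ \lim_{Q\to\infty}\varphi_\cS(P_1,Q),
\end{equation}
where $\varphi_\cS$ is given by \eqref{eq:phi}. The cuts with a finite limit are exactly those with $d(\cA,\cS)=0$.
\end{thm}

For $\cA=\emptyset$, only the cut $\cS=\emptyset$ is finite, and \eqref{eq:main} is the capacity $C_0$ of \cite{om06}. For $\cA=\cR$ it is $C_0-\frac12\log(1+P_1\|a_\cR\|^2)$. With one relay, this agrees with the limit of the compress-forward rate that He and Yener obtained for an orthogonal relay link \cite[Corollary~2]{hy10}. Two examples show what happens between these extremes.

First, let $T=4$, $\cA=\{2\}$ and $g_{32}\ne0$. There are two cuts, and
\[
C_{\{\cA\}}=\min\left\{C_0,\ \frac12\log\left[1+\frac{g_{34}^2}{g_{32}^2}+P_1\left(g_{14}-\frac{g_{12}g_{34}}{g_{32}}\right)^2\right]\right\}.
\]
Without secrecy, any cut that has a powerful relay on the side of the source is irrelevant in the limit. Here such a cut can be the bottleneck at every power.

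Second, let $T=6$, $\cB=\{2,3\}$, $\cA=\{4,5\}$ and $G_0=\Id$, and suppose that only relay $2$ hears the source. The cut $\emptyset$ has value $\frac12\log(1+P_1g_{12}^2)$. The cuts $\{3\}$ and $\{2,3\}$ have values at least $\frac12\log(1+g_{36}^2)$. So if $g_{12}$ and $g_{36}$ are large enough, the cut $\{2\}$ is the smallest, and
\[
C_{\{\cA\}}=\tfrac12\log(1+g_{23}^2+g_{26}^2)+\tfrac12\log(1+g_{32}^2).
\]
The second term comes entirely from the link from relay $3$ to relay $2$, which points back towards the source.

For an unknown coalition, Theorems~\ref{thm:upper} and~\ref{thm:achunknown} give the next result.

\begin{thm}\label{thm:unknown}
If the family $\fA$ satisfies the rank condition \eqref{eq:condR}, or the gains satisfy \eqref{eq:condL}, then
\begin{equation}
C_\fA=\min_{\cA\in\fA}C_{\{\cA\}}=\min_{\cA\in\fA}\ \frac12\log\frac{1+P_1\|a\|^2}{1+P_1\|a_\cA^\perp\|^2}.
\end{equation}
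\end{thm}

The right side of \eqref{eq:condL} involves neither $\fA$ nor the gains $g_{jT}$, $j\in\cR$. So if there is a direct link and the relay-to-destination gains exceed a finite threshold, the theorem covers every family of coalitions.

We say that the gains are in \emph{general position} if $G[\cI\to\cJ]$ has full rank whenever $\cI$ and $\cJ$ are disjoint. In the path loss model, this holds for almost every placement of the nodes in the plane or in space. Indeed, each square determinant is a real analytic function on the connected set of placements with distinct positions. It is nonzero when the transmitters and receivers are arranged in close pairs that are far from one another. Its zero set therefore has measure zero.

\begin{thm}\label{thm:majority}
Let the gains be in general position, and let $\fA_m$ consist of all sets of $m$ of the $K$ relays, where $1\le m\le K$.
\begin{enumerate}
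\item[(i)] If $m<K/2$, then $C_{\fA_m}=C_0$.
\item[(ii)] If $m>K/2$, then $C_{\fA_m}<C_0$. In fact, $C_{\{\cA\}}<C_0$ for each $\cA\in\fA_m$.
\item[(iii)] If $m=K/2$, both outcomes occur. When all the gains $g_{jT}$, $j\in\cR$, are multiplied by $\zeta>0$, we have $C_{\fA_m}=C_0$ for large $\zeta$ and $C_{\fA_m}<C_0$ for small $\zeta$.
\end{enumerate}
\end{thm}

\emph{Proof:} (i) Here $|\cB|\ge m+1$. So $G_0$ has rank $m$, and $\Lambda_\cA=0$. For nonempty $\cS$, each of the first two matrices in \eqref{eq:d} has at least $m+1$ rows. Hence
\[
d(\cA,\cS)\ge\min\{|\cS|,m+1\}+\min\{|\cS^c|,m+1\}-m\ge1,
\]
and Theorem~\ref{thm:unknown} applies.

(ii) The matrix $G[\cH\to\cA]$ has $K-m+1\le m$ columns, so they are linearly independent. Thus $a_\cA^\perp\ne0$ and $\Lambda_\cA>0$. The claim follows from Theorem~\ref{thm:upper}.

(iii) Now $G_0$ is invertible, so $\Lambda_\cA=0$. General position implies $g_{1T}\ne0$. For large $\zeta$, condition \eqref{eq:condL} therefore holds, and $C_{\fA_m}=C_0$. For small $\zeta$, take the cut $\cS=\cB$. With independent Gaussian inputs,
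\[
\varphi_\cB(P_1,Q)=I(X_\cH;Y_T|Y_\cA)\le\tfrac12\log\Var\left(Y_T-G[\cB\to\{T\}]\,G_0^{-1}Y_\cA\right).
\]
The right side does not depend on $Q$. As $\zeta\to0$, it tends to $\frac12\log(1+P_1g_{1T}^2)$, which is less than $C_0$. \done

\section{Conclusion}\label{sec:conclusion}
Powerful relays can serve as a receive antenna array without being able to read what the array receives. For gains in general position, the array capacity is approached with secrecy from every strict minority of the relays. The interference among the relays, which compress-forward removes by decoding, is what hides the message. When the coalition is known, the limiting secrecy capacity is the minimum two-way cut rate, for any number of relays and any gains satisfying \eqref{eq:audible}.

Several questions remain. Our upper bounds hold at every relay power, but we have shown them to be tight only in the limit, and we have not optimized the speed of convergence. For an unknown coalition, when neither \eqref{eq:condR} nor \eqref{eq:condL} holds, we do not know in general whether $C_\fA=\min_{\cA\in\fA}C_{\{\cA\}}$. We have also not treated relays that deviate from the protocol.

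\end{document}
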